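# Sharp thresholds for the localization of nonlocal optimal control problems with quasi-minimization constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Siktar recently studied the local limit of control problems whose states minimize a nonlocal quasiconvex energy up to a tolerance $\epsilon$, with a cost that is coercive in the nonlocal gradient of order $s$. We determine how far coercivity can be dropped, for bounded control sets on Lipschitz domains of dimension $n\ge2$. Consider signed quasiconvex costs of $p$-growth with a uniformly continuous, $p$-homogeneous leading part. The optimal values converge to the local ones for all such costs, outside a countable set of tolerances, if and only if $sp\ge n$ near the limit. For $sp<n$, convergence can fail at every $\epsilon>0$ with a strictly convex energy, although it holds at $\epsilon=0$. When the leading parts are independent of position and periodic in the state, we identify the true limit, which rewards unused tolerance. If the worst quasi-minimizer is charged instead of the best, the threshold for continuous densities of the same class is $sp>n$, and it is sharp already among coercive costs.

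## 1. Introduction

We study the optimal control problems

$$
\begin{cases}
\text{minimize }\displaystyle\int_\Omega F(x,u,D^s_\delta u)\,dx+\int_\Omega\Lambda|g|^{p'}dx,\\[2mm]
\text{subject to } g\in Z_{\rm ad},\quad \mathcal W(u,g)-\inf\mathcal W(\cdot,g)\le\epsilon,
\end{cases}\tag{1.1}
$$

introduced by Siktar [18]. Here $D^s_\delta$ is the nonlocal gradient of order $s$ and horizon $\delta$, and $\mathcal W$ is a quasiconvex energy with load $g$. For $\epsilon=0$ and nonconvex energies, Cueto and Siktar [7] could not show that solutions converge to local solutions as $s\to1^-$ or $\delta\to0^+$. In [18] the tolerance is proposed as a remedy, and the cost is allowed to depend on the gradient, provided that $F(x,z,A)\ge c|A|^p-C$.

We ask which costs this approach can accommodate. Consider the weaker bounds

$$-C(1+|z|^p+|A|^q)\le F(x,z,A)\le C(1+|z|^p+|A|^p).\tag{1.2}$$

According to [18, Remark 4.4], the case $q<p$ is enough for existence but not for the asymptotic analysis. The endpoint $q=p$ includes weighted volume terms $b(u)\det\nabla u$ when $p=n$.

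Say that a problem *localizes* if its optimal values converge to the local one for all but countably many $\epsilon>0$. Conditions on $sp$ are required only near the limit. For $n\ge2$, Lipschitz domains and bounded $Z_{\rm ad}$, we prove the following.

1. If $q<p$, the problem localizes (Theorem 4.2).
2. If $q=p$ and $F$ has a uniformly continuous leading part (Definition 2.4), the problem localizes when $sp\ge n$. Whenever $sp<n$, there is such a cost for which convergence fails at every $\epsilon>0$ and holds at $\epsilon=0$ (Theorems 4.2 and 4.3).
3. Suppose $sp<n$ and the leading parts of the energy and the cost are independent of $x$ and periodic in $z$. Outside a countable set of tolerances, the limit cost is the local cost minus $\kappa$ times the unused tolerance. The constant $\kappa$ is given by a cell formula and does not depend on the kernel (Theorem 4.2).
4. If $\epsilon$ models the stopping criterion of a solver, it is natural to charge the worst quasi-minimizer. For continuous densities with uniformly continuous leading parts, this problem localizes when $sp>n$. Whenever $sp\le n$, it fails for a coercive cost satisfying the assumptions of [18] (Theorem 4.6).

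A planar example shows the effect. Take the Dirichlet energy and $F=|z|^2+\cos(z_1)\det A$. The last term is a null Lagrangian, so the local problem is linear-quadratic, with value $0$. For every $s<1$ and every horizon for which $\Omega_{-\delta}$ is nonempty, the nonlocal value is exactly $-\epsilon$, and it is not attained if $\epsilon>0$. With a nonzero target state, almost optimal states and controls converge to the wrong pair once $\epsilon$ exceeds an explicit value (Example 4.4).

The reason is that a quasi-minimizer may spend its tolerance on a concentration. When $sp<n$, the nonlocal gradient of a concentration and its values modulo a lattice can be prescribed independently (Lemma 3.5). For classical gradients the chain rule forbids this.

Signed integrands with classical gradients have been studied since Meyers [17]; see [11, 14] and the survey [1]. As far as we know, the semi-continuity results for nonlocal gradients [5, 6, 13] all exclude $q=p$. A different failure of the fractional chain rule appears in [4]. We take the translation method and uniform estimates from [5, 6], and the separation of oscillations from concentrations from [9, 11]. At $sp=n$ we use commutators with BMO functions, in the spirit of [2, 10]. Approximate lower-level solutions, and the use of strict inequalities to obtain stability, are standard in bilevel optimization [15, 16].

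Theorems 4.10 and 4.20 of [18] are stated for every $\epsilon>0$. Case 2 of the proof there lowers the energy by a small change of the state, which we cannot justify at a local minimizer. We therefore do not use those theorems. Our convergence results exclude countably many tolerances; in Theorem 4.2 none is excluded if the energy is convex.

Section 2 gives the setting. Section 3 treats lower semi-continuity and concentration. Section 4 contains the convergence theorems and counterexamples, and Section 5 has concluding remarks.

## 2. Preliminaries

### 2.1. Notation

Let $n\ge2$, $1<p<\infty$ and $p'=p/(p-1)$. Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain and $\Omega_{-\delta}=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\delta\}$. States and controls take values in $\mathbb R^n$ and are extended by zero. Homogeneity always means positive homogeneity.

Fix a radial, radially nonincreasing $w\in C_c^\infty(B(0,1))$ that equals $1$ near the origin. For $0<s<1$ and $0<\delta\le\infty$, set

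$$D^s_\delta u(x)=c_{n,s}\int_{\mathbb R^n}\frac{(u(x)-u(y))\otimes(x-y)}{|x-y|^{n+s+1}}\,w\Big(\frac{x-y}{\delta}\Big)dy .$$

The constant is the usual one, so that $D^s_\infty=\nabla(-\Delta)^{(s-1)/2}$ is the Riesz gradient and $c_{n,s}/(1-s)\to|B(0,1)|^{-1}$ as $s\to1^-$. For finite $\delta$ we have $D^s_\delta u=Q^s_\delta*\nabla u$, where $Q^s_\delta\ge0$ is radial, integrable and compactly supported in $B(0,\delta)$ [5].

**Assumption 2.1 (The two limits).** We write $D_j=a_jD^{s_j}_{\delta_j}$ and $Q_j=a_jQ^{s_j}_{\delta_j}$, where one of the following holds.

- **(S)** $\delta_j=\delta$ is fixed, $s_j\to1^-$ and $a_j=1$. The set $\widetilde\Omega:=\Omega_{-\delta}$ is nonempty and Lipschitz.
- **(H)** $s_j=s$ is fixed, $\delta_j\to0^+$ and $a_j=\delta_j^{s-1}/\|Q^s_1\|_1$. Here $\widetilde\Omega:=\Omega$.

In (H) we have $Q_j=\delta_j^{-n}Q(\cdot/\delta_j)$ with $\int Q=1$. This is the normalization of [6], which is needed for $D_ju\to\nabla u$. In both cases $(Q_j)$ is an approximate identity. We freely discard finitely many indices.

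The relations $sp<n$, $sp=n$ and $sp>n$ mean that they hold with $s=s_j$ for all large $j$. In (S), therefore, $sp<n$ means $p\le n$, and $sp\ge n$ means $p>n$.

### 2.2. Functional analytic framework

The state spaces are

$$X_j=\{u\in H^{s_j,p}(\mathbb R^n):u=0\text{ a.e. outside }\Omega_{-\delta_j}\},\qquad X_{\rm loc}=W^{1,p}_0(\widetilde\Omega),$$

where $H^{s,p}$ is the Bessel potential space. The space $X_j$ is the one denoted $H_0^{s_j,p,\delta_j}(\Omega_{-\delta_j};\mathbb R^n)$ in [18].

We use the following facts from [5, Section 2, Theorem 4, Corollary 1] and [6, Lemma 2.6, Corollary 3.4].

**Proposition 2.2.**

1. *Each $D_j$ is bounded from $H^{s_j,p}$ to $L^p$. If $u\in X_j$, then $Q_j*u\in W^{1,p}_0(\Omega)$ and $D_ju=\nabla(Q_j*u)$.*
2. *Let $\sigma=s$ in (H), and let $\sigma\in(0,1)$ be arbitrary in (S). For large $j$ and all $u\in X_j$, we have $\|u\|_{H^{\sigma,p}}\le C\|D_ju\|_p$, with $C$ independent of $j$.*
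3. *In (H), $\widehat Q$ is smooth and positive, $\widehat Q(\xi)\asymp|\xi|^{s-1}$ at infinity, and $|\partial^\alpha\widehat Q(\xi)|\le C_\alpha|\xi|^{-|\alpha|}\widehat Q(\xi)$.*

Minkowski's inequality gives, uniformly in $\delta\in(0,\infty]$,

$$\|D^s_\delta u\|_p\le c_{n,s}\int_{\mathbb R^n}\frac{\min\{2\|u\|_p,|h|\|\nabla u\|_p\}}{|h|^{n+s}}\,dh\le C_s\|u\|_p^{1-s}\|\nabla u\|_p^s.\tag{2.1}$$

Dominated convergence in the same integral shows that $D^s_\delta u\to D^s_\infty u$ in $L^p$ as $\delta\to\infty$, for $u\in W^{1,p}(\mathbb R^n)$. We also have the scaling rule

$$D^s_\delta[u(\cdot/r)](ry)=r^{-s}D^s_{\delta/r}u(y).\tag{2.2}$$

Finally, each $u\in C_c^\infty(\widetilde\Omega)$ belongs to $X_j$ for large $j$, and $D_ju\to\nabla u$ in $L^p$.

**Lemma 2.3 (Compactness).** *Let $u_j\in X_j$ with $\|D_ju_j\|_p$ bounded, and put $v_j=Q_j*u_j$. Along a subsequence there is $u\in X_{\rm loc}$ such that*

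$$u_j\to u\ \text{ in }L^p,\qquad v_j\rightharpoonup u\ \text{ in }W^{1,p}_0(\Omega).\tag{2.3}$$

*If $sp>n$, both sequences converge uniformly. If $sp\ge n$, then $\|u_j-u\|_{\rm BMO(\mathbb R^n)}\to0$.*

*Proof.* Proposition 2.2(2) and compact embedding give $u_j\to u$ in $L^p$. The convergence is uniform if $sp>n$, since we may then take $\sigma p>n$. As $(Q_j)$ is an approximate identity, $v_j\to u$ in $L^p$. The sequence $(v_j)$ is bounded in $W_0^{1,p}(\Omega)$, so it converges weakly there, and uniformly if $p>n$. The limit vanishes outside the Lipschitz set $\widetilde\Omega$, so $u\in X_{\rm loc}$.

It remains to treat $sp=n$, which occurs only in (H). In Fourier variables,

$$|\xi|^s(\widehat{u_j}-\widehat{v_j})=\delta_j^{1-s}\,\widehat{D_ju_j}(\xi)\,\mathfrak m(\delta_j\xi),\qquad \mathfrak m(\xi)=-i\xi|\xi|^{s-2}\Big(\frac1{\widehat Q(\xi)}-1\Big).$$

The symbol $\mathfrak m$ satisfies Mihlin's condition. At infinity this follows from Proposition 2.2(3). Near the origin it holds because $1/\widehat Q-1$ is smooth and vanishes at $0$. Hence $\|(-\Delta)^{s/2}(u_j-v_j)\|_p\le C\delta_j^{1-s}$.

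By interpolation, $v_j\to u$ in $H^{s,p}$. Thus $u_j\to u$ in $H^{n/p,p}$, which embeds in BMO. ∎

Let $\mathcal G$ be the $L^p$ closure of $\{\nabla\varphi:\varphi\in C_c^\infty(\mathbb R^n;\mathbb R^n)\}$. It is the range of the Helmholtz projection $\Pi$, whose entries are products of Riesz transforms. The theorem of Coifman, Rochberg and Weiss [3] states that $\|b\,\Pi P-\Pi(bP)\|_p\le C\|b\|_{\rm BMO}\|P\|_p$. For bounded scalar $b$ it follows that

$$\operatorname{dist}_{L^p}(bP,\mathcal G)\le C\|b\|_{\rm BMO}\|P\|_p\qquad(P\in\mathcal G).\tag{2.4}$$

### 2.3. Energies and cost functionals

A *density* is a Carathéodory function $G(x,z,A)$ on $\Omega\times\mathbb R^n\times\mathbb R^{n\times n}$ that is quasiconvex in $A$ and satisfies $|G|\le C(1+|z|^p+|A|^p)$. Separate convexity gives the standard estimate [8]

$$|G(x,z,A)-G(x,z,A')|\le C(1+|z|+|A|+|A'|)^{p-1}|A-A'|.\tag{2.5}$$

**Definition 2.4 (Leading part).** A density $G$ is *regular* if there is a function $G^\infty(x,z,A)$ with the following properties. It is quasiconvex and $p$-homogeneous in $A$. It is bounded and uniformly continuous on $\Omega\times\mathbb R^n\times\{|A|=1\}$. For every $\eta>0$,

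$$|G-G^\infty|\le\eta|A|^p+C_\eta(1+|z|^p).\tag{2.6}$$

A regular density is *periodic* if $G^\infty$ is independent of $x$ and $2\pi$-periodic in each component of $z$.

These conditions do not restrict lower-order terms, such as $|z-u_{\rm des}(x)|^p$ with bounded $u_{\rm des}$.

**Assumption 2.5.** The functions $W$ and $F$ are densities, and $W\ge c_w|A|^p-c_0$ with $c_w>0$. The set $Z_{\rm ad}\subset L^{p'}(\Omega)$ is nonempty, closed, convex and bounded. The weight $\Lambda\in L^\infty(\Omega)$ has a positive lower bound.

No coercivity is assumed for $F$.

### 2.4. Problem formulations

For $(u,g)\in X_j\times Z_{\rm ad}$, define

$$\mathcal W_j(u,g)=\int_\Omega W(x,u,D_ju)\,dx-\langle g,u\rangle,\qquad \mathcal F_j(u,g)=\int_\Omega F(x,u,D_ju)\,dx+\int_\Omega\Lambda|g|^{p'}dx.$$

Let $m_j(g)=\inf_{X_j}\mathcal W_j(\cdot,g)$, and call $\mathcal E_j(u,g)=\mathcal W_j(u,g)-m_j(g)$ the *excess*.

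**Problem 2.6 (Best and worst quasi-minimizers).** Determine

$$V_j(\epsilon)=\inf_{g\in Z_{\rm ad}}\ \inf_{\mathcal E_j(u,g)\le\epsilon}\mathcal F_j(u,g),\qquad U_j(\epsilon)=\inf_{g\in Z_{\rm ad}}\ \sup_{\mathcal E_j(u,g)\le\epsilon}\mathcal F_j(u,g).$$

The first quantity is the value of (1.1). The subscript "loc" denotes the same objects with $X_{\rm loc}$ and $\nabla$ in place of $X_j$ and $D_j$. Integrating the local energy over $\Omega$ rather than $\widetilde\Omega$ does not change the excess.

Comparison with $u=0$, coercivity of $W$ and Proposition 2.2(2) give

$$\mathcal E_j(u,g)\le\epsilon\quad\Longrightarrow\quad\|D_ju\|_p\le C(\epsilon).\tag{2.7}$$

The local analogue also holds, so all these values are finite for $\epsilon>0$. They need not be attained. We call $(u_j,g_j)$ *almost optimal* if $\mathcal E_j(u_j,g_j)\le\epsilon$ and $\mathcal F_j(u_j,g_j)-V_j(\epsilon)\to0$.

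## 3. Lower semi-continuity and concentration

We first isolate the contribution of a concentrating sequence.

**Lemma 3.1 (Splitting).** *Suppose $u_j$ converges in $L^p(\Omega)$, $|A_j|^p$ is equi-integrable, and $P_j$ is bounded in $L^p(\Omega)$ and tends to zero in measure. Put $E_j=\{|P_j|>1\}$. For every density $G$,*

$$\int_\Omega G(x,u_j,A_j+P_j)=\int_\Omega G(x,u_j,A_j)+\int_{E_j}G(x,u_j,P_j)+o(1).$$

*If $G$ is regular, the last integral may be replaced by $\int_\Omega G^\infty(x,u_j,P_j)$.*

*Proof.* We have $|E_j|\to0$. Consequently,

$$\int_{E_j}(1+|u_j|^p+|A_j|^p)\to0,\qquad \int_{\Omega\setminus E_j}|P_j|^p\to0,$$

the second by bounded convergence. By (2.5) and Hölder's inequality, we may delete $P_j$ outside $E_j$ and $A_j$ inside $E_j$, with error $o(1)$. Also $\int_{E_j}|G(x,u_j,A_j)|\to0$. This proves the formula. The last assertion follows from (2.6) and the two displayed limits. ∎

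**Proposition 3.2 (Lower semi-continuity).** *Let $u_j,v_j,u$ be as in the conclusion of Lemma 2.3, and let $G$ be a density. Then*

$$\liminf_j\int_\Omega G(x,u_j,\nabla v_j)\ge\int_\Omega G(x,u,\nabla u)$$

*in each of the following cases:*

- *(a) $G$ satisfies (1.2) with some $q\in[1,p)$;*
- *(b) $G$ is regular and $sp\ge n$;*
- *(c) $G$ is periodic, and $\int_{\mathbb R^n}G^\infty(\zeta,P)\ge0$ for all $P\in\mathcal G$ and all measurable $\zeta:\mathbb R^n\to\mathbb R^n$.*

*In cases (a) and (c), the conclusion holds for any two sequences satisfying (2.3).*

*Proof.* Pass to a subsequence realizing the lower limit. By the decomposition lemma of Kristensen and of Fonseca, Müller and Pedregal ([9]; see [1, Lemma 3.6]), a further subsequence admits $\tilde y_j\rightharpoonup u$ in $W^{1,p}(\Omega)$ such that $|\nabla\tilde y_j|^p$ is equi-integrable and $|\{\nabla\tilde y_j\ne\nabla v_j\}|\to0$.

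Choose cutoffs $\vartheta_j\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on sets exhausting $\Omega$, so slowly that $\|\nabla\vartheta_j\|_\infty\|\tilde y_j-u\|_p\to0$. Put

$$y_j=u+\vartheta_j(\tilde y_j-u),\qquad c_j=v_j-y_j.$$

Then $|\nabla y_j|^p$ is equi-integrable, $c_j\rightharpoonup0$ in $W^{1,p}_0(\Omega)$, and $\nabla c_j\to0$ in measure.

Along a subsequence, $\nabla y_j$ generates a gradient Young measure $\nu$. Equi-integrability and Jensen's inequality for quasiconvex functions of $p$-growth [12] give

$$\lim_j\int_\Omega G(x,u_j,\nabla y_j)=\int_\Omega\langle\nu_x,G(x,u(x),\cdot)\rangle\,dx\ge\int_\Omega G(x,u,\nabla u).$$

Apply Lemma 3.1 with $A_j=\nabla y_j$ and $P_j=\nabla c_j$. It remains to show that the concentration term has a nonnegative lower limit.

In case (a), this term is at least $-C\int_{E_j}(1+|u_j|^p+|\nabla c_j|^q)$, which tends to zero. In case (c), apply the hypothesis with $\zeta=u_j$ and $P=\nabla c_j$. Case (b) takes two steps.

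**Step 1.** We claim that, for every bounded and uniformly continuous $\chi$ on $\Omega\times\mathbb R^n$,

$$\operatorname{dist}_{L^p}\big(\chi(\cdot,u_j)\nabla c_j,\mathcal G\big)\to0.\tag{3.1}$$

By uniform approximation, we may assume that $\chi$ is bounded and Lipschitz on $\mathbb R^{2n}$. Put $b_j=\chi(\cdot,u_j)$ and $b=\chi(\cdot,u)$. Since $p>n$, the function $u$ has a modulus of continuity $\omega$ on $\mathbb R^n$.

On balls of radius at most $r$, the mean oscillations of $b_j$ and $b$ are at most

$$C\big(r+\omega(2r)+\|u_j-u\|_{\rm BMO}\big).$$

On larger balls, the mean of $|b_j-b|$ is at most $Cr^{-n/p}\|u_j-u\|_p$. Letting $j\to\infty$ and then $r\to0$ gives $\|b_j-b\|_{\rm BMO}\to0$. By (2.4), the distance from $(b_j-b)\nabla c_j$ to $\mathcal G$ tends to zero.

To handle $b\nabla c_j$, approximate $b$ uniformly by Lipschitz functions $\tilde b$. Then

$$\tilde b\nabla c_j=\nabla(\tilde bc_j)-c_j\otimes\nabla\tilde b,$$

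and the last term tends to zero in $L^p$. This proves (3.1).

**Step 2.** Fix $\eta>0$, and let $\mathbb S=\{|A|=1\}$. The functions $G^\infty(x,z,\cdot)$ are uniformly bounded and uniformly Lipschitz on $\mathbb S$. Hence finitely many of them, $f_1,\dots,f_N$, form an $\eta$-net of this family in $C(\mathbb S)$. Define

$$\tau_i(x,z)=\big(2\eta-\|G^\infty(x,z,\cdot)-f_i\|_{C(\mathbb S)}\big)_+,\qquad \chi_i=\tau_i\Big(\sum_k\tau_k^p\Big)^{-1/p}.$$

Since $\sum_k\tau_k^p\ge\eta^p$, each $\chi_i$ is bounded and uniformly continuous. As $\sum_i\chi_i^p=1$, homogeneity gives

$$G^\infty(x,z,A)\ge\sum_if_i\big(\chi_i(x,z)A\big)-2\eta|A|^p.$$

The functional $P\mapsto\int_{\mathbb R^n}f_i(P)$ is nonnegative on $\mathcal G$ by quasiconvexity. It is Lipschitz on bounded subsets of $L^p$, by (2.5) and homogeneity. Thus (3.1) implies

$$\liminf_j\int_\Omega G^\infty(x,u_j,\nabla c_j)\ge-2\eta\sup_j\|\nabla c_j\|_p^p.$$

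Now let $\eta\to0$. ∎

**Lemma 3.3 (Minimal energies).** *If $g_j\in Z_{\rm ad}$ and $g_j\rightharpoonup g$, then $m_j(g_j)\to m_{\rm loc}(g)$.*

*Proof.* Testing with $C_c^\infty(\widetilde\Omega)$, which is dense in $X_{\rm loc}$, gives $\limsup m_j(g_j)\le m_{\rm loc}(g)$. For the other inequality, choose states with excess at most $1/j$. Then apply (2.7), Lemma 2.3 and Proposition 3.2(a) to $W$. ∎

We next construct concentrations. A *bubble sequence at $x_0\in\widetilde\Omega$* is a sequence $\phi_j\in C_c^\infty(B(x_0,1/j))$ such that $\phi_j\to0$ in $L^p$, while $D_j\phi_j$ is bounded in $L^p$ and tends to zero in $L^p$ outside every neighborhood of $x_0$. For large $j$ we have $\phi_j\in X_j$, so $D_j\phi_j$ vanishes outside $\Omega$.

**Lemma 3.4 (Adding a bubble).** *Let $(\phi_j)$ be a bubble sequence at $x_0$, let $u\in C_c^\infty(\widetilde\Omega\setminus\{x_0\})$, and let $G$ be regular. Then*

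$$\int_\Omega G\big(x,u+\phi_j,D_j(u+\phi_j)\big)=\int_\Omega G(x,u,\nabla u)+\int_\Omega G^\infty(x,\phi_j,D_j\phi_j)+o(1).$$

*Proof.* Apply Lemma 3.1 with $A_j=D_ju$ and $P_j=D_j\phi_j$. The first integral converges because $(u+\phi_j,D_ju)\to(u,\nabla u)$ in $L^p$. In the second, $u$ vanishes on a neighborhood of $x_0$, and the complement of this neighborhood contributes $o(1)$. ∎

The next lemma is the main construction. The functions $\zeta$ and $P$ in it are unrelated to each other.

**Lemma 3.5 (Decoupling).** *Fix $j$ with $s_jp<n$. Let $H_1,\dots,H_k$ be continuous functions of $(z,A)$ that are $2\pi$-periodic in each component of $z$ and $p$-homogeneous in $A$. Let $P\in\mathcal G$, let $\zeta:\mathbb R^n\to\mathbb R^n$ be measurable, and let $x_0\in\mathbb R^n$ and $\eta>0$. Then there is $\phi\in C_c^\infty(B(x_0,\eta))$ such that*

$$\|\phi\|_p+\|D_j\phi\|_{L^p(\mathbb R^n\setminus B(x_0,\eta))}+\max_i\Big|\int_{\mathbb R^n}H_i(\phi,D_j\phi)-\int_{\mathbb R^n}H_i(\zeta,P)\Big|<\eta.$$

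*Proof.* Take $x_0=0$, and write $s,\delta,a$ for $s_j,\delta_j,a_j$.

**Step 1: Reduction.** The integrals $\int H_i(\zeta,P)$ are continuous under a.e. convergence of $\zeta$ and $L^p$ convergence of $P$. For a test function $\varphi$ we have

$$\nabla\varphi=D^s_\infty(-\Delta)^{(1-s)/2}\varphi,\qquad(-\Delta)^{(1-s)/2}\varphi\in W^{1,p}(\mathbb R^n).$$

By (2.1) and density, we may therefore assume that $P=aD^s_\infty\psi$ and that $\psi,\zeta\in C_c^\infty(\mathbb R^n)$.

**Step 2: A staircase.** Let $N$ be a large integer and $M=\lceil\log N\rceil$. Divide $(0,2\pi)$ into $M$ open intervals of equal length. For at least one of them, called $I$, the set

$$Y_N=\{y:N\psi_l(y)\in I+2\pi\mathbb Z\text{ for some }l\}$$

has measure at most $n|\operatorname{supp}\psi|/M$.

Choose a smooth nondecreasing $S:\mathbb R\to\mathbb R$ such that $S(0)=0$, $S(t+2\pi)=S(t)+2\pi$, $S'\le2M$, and $S'$ is supported in $I+2\pi\mathbb Z$. Then $|S(t)-t|\le2\pi$, and $S(t)\in2\pi\mathbb Z$ whenever $t\notin I+2\pi\mathbb Z$. Applying $S$ componentwise, set

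$$\Psi_N=S(N\psi)+\zeta .$$

Outside $Y_N$ we have $\Psi_N=\zeta$ modulo $2\pi\mathbb Z^n$.

The error $e_N=\Psi_N/N-\psi$ is supported in a fixed ball and satisfies $|e_N|\le C/N$ and $|\nabla e_N|\le CM$. By (2.1),

$$\sup_{0<L\le\infty}\|D^s_Le_N\|_p\le CN^{s-1}M^s\to0.\tag{3.2}$$

**Step 3: Rescaling.** Since $sp<n$, the radii $r_N=N^{-p/(n-sp)}$ tend to zero. Put $\phi_N=\Psi_N(\cdot/r_N)$. The supports shrink to the origin, and

$$\|\phi_N\|_p\le CNr_N^{n/p}=Cr_N^s\to0.$$

By (2.2) and the identity $Nr_N^{-s}=r_N^{-n/p}$,

$$D_j\phi_N(r_Ny)=r_N^{-n/p}P_N(y),\qquad P_N=aD^s_{\delta/r_N}(\psi+e_N).$$

From (3.2) we get $P_N\to P$ in $L^p$. Hence

$$\int_{|x|>\eta}|D_j\phi_N|^p=\int_{|y|>\eta/r_N}|P_N|^p\to0.$$

Finally, homogeneity and periodicity give

$$\int H_i(\phi_N,D_j\phi_N)=\int H_i(\Psi_N,P_N)=\int H_i(\zeta,P_N)+O\Big(\int_{Y_N}|P_N|^p\Big).$$

Since $|Y_N|\to0$, the right side tends to $\int H_i(\zeta,P)$. Take $\phi=\phi_N$ with $N$ large. ∎

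Suppose $sp<n$. Applying the lemma for each $j$, with $\eta=1/j$ and with $|A|^p$ among the $H_i$, produces at any $x_0\in\widetilde\Omega$ a bubble sequence such that

$$\int_\Omega H_i(\phi_j,D_j\phi_j)\to\int_{\mathbb R^n}H_i(\zeta,P)\qquad(i=1,\dots,k).\tag{3.3}$$

## 4. Asymptotic analysis

### 4.1. The limit problem

For periodic $W$ and $F$, define

$$\kappa(F,W)=\sup\Big\{\Big(-\int_{\mathbb R^n}F^\infty(\zeta,P)\Big)_+:\ P\in\mathcal G,\ \zeta\text{ measurable},\ \int_{\mathbb R^n}W^\infty(\zeta,P)=1\Big\}.\tag{4.1}$$

This is finite because $W^\infty\ge c_w|A|^p$. It measures the largest saving in cost per unit of concentrated energy.

**Problem 4.1 (Local problem with a reward for unused tolerance).** For $\kappa\ge0$, solve

$$V^\kappa(\epsilon)=\inf\big\{\mathcal F_{\rm loc}(u,g)-\kappa\big(\epsilon-\mathcal E_{\rm loc}(u,g)\big):\ g\in Z_{\rm ad},\ \mathcal E_{\rm loc}(u,g)\le\epsilon\big\}.$$

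For $\kappa=0$ this is the local problem of [18], so $V^0=V_{\rm loc}$. The function $V^\kappa(\epsilon)+\kappa\epsilon$ is nonincreasing, so $V^\kappa$ has at most countably many discontinuities. The left limit $V^\kappa(\epsilon-)$ is the same infimum taken over $\mathcal E_{\rm loc}<\epsilon$.

**Theorem 4.2 (Convergence).** *Under Assumptions 2.1 and 2.5, suppose that one of the following holds:*

- *(a) $F$ satisfies (1.2) with some $q\in[1,p)$, and $\kappa:=0$;*
- *(b) $F$ is regular, $sp\ge n$, and $\kappa:=0$;*
- *(c) $F$ and $W$ are periodic, $sp<n$, and $\kappa:=\kappa(F,W)$.*

*Then, for every $\epsilon>0$,*

$$V^\kappa(\epsilon)\le\liminf_jV_j(\epsilon)\le\limsup_jV_j(\epsilon)\le V^\kappa(\epsilon-).$$

*We have $V^\kappa(\epsilon-)=V^\kappa(\epsilon)$ for all but countably many $\epsilon>0$, and for all $\epsilon>0$ if $W$ is convex in $(z,A)$. At each such tolerance, every almost optimal sequence has a subsequence converging strongly in $L^p\times L^{p'}$ to a solution of Problem 4.1.*

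*Proof.* **Lower bound.** Let $(u_j,g_j)$ be almost optimal. By (2.7) and Lemma 2.3, every subsequence has a further subsequence along which $u_j\to u$ as in that lemma and $g_j\rightharpoonup g\in Z_{\rm ad}$. Proposition 3.2(a) for $W$ and Lemma 3.3 give $\mathcal E_{\rm loc}(u,g)\le\epsilon$.

The density $G=F+\kappa W$ satisfies the corresponding case of Proposition 3.2. In case (c) this follows from (4.1) and homogeneity. Adding the nonpositive quantity $\kappa(\mathcal E_j(u_j,g_j)-\epsilon)$ to the cost gives

$$\mathcal F_j(u_j,g_j)\ge\int_\Omega G(x,u_j,D_ju_j)+\int_\Omega\Lambda|g_j|^{p'}-\kappa\big(\langle g_j,u_j\rangle+m_j(g_j)+\epsilon\big).\tag{4.2}$$

Both integrals are lower semi-continuous along the sequence, and the last term converges. Therefore

$$\liminf_j\mathcal F_j(u_j,g_j)\ge\mathcal F_{\rm loc}(u,g)-\kappa\big(\epsilon-\mathcal E_{\rm loc}(u,g)\big)\ge V^\kappa(\epsilon).\tag{4.3}$$

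**Upper bound.** We must show that

$$\limsup_jV_j(\epsilon)\le\mathcal F_{\rm loc}(u,g)-\kappa\big(\epsilon-\mathcal E_{\rm loc}(u,g)\big)$$

whenever $\mathcal E_{\rm loc}(u,g)<\epsilon$. The local functionals are strongly continuous, so we may assume $u\in C_c^\infty(\widetilde\Omega)$. If $\kappa=0$, we use the pair $(u,g)$ itself. It is admissible for large $j$ by Lemma 3.3, and its costs converge.

Suppose $\kappa>0$. Fix $0<t<\epsilon-\mathcal E_{\rm loc}(u,g)$ and $0<\kappa'<\kappa$. By (4.1), there are $\zeta$ and $P$ such that

$$\int W^\infty(\zeta,P)=t,\qquad\int F^\infty(\zeta,P)\le-\kappa't.$$

Take a bubble sequence at a point of $\widetilde\Omega\setminus\operatorname{supp}u$ that satisfies (3.3) for $W^\infty$ and $F^\infty$. Lemmas 3.3 and 3.4 give

$$\mathcal E_j(u+\phi_j,g)\to\mathcal E_{\rm loc}(u,g)+t<\epsilon,\qquad\lim_j\mathcal F_j(u+\phi_j,g)\le\mathcal F_{\rm loc}(u,g)-\kappa't.$$

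Now let $t\to\epsilon-\mathcal E_{\rm loc}(u,g)$ and $\kappa'\to\kappa$.

**Convex energies.** Let $W$ be convex in $(z,A)$, let $\mathcal E_{\rm loc}(u,g)\le\epsilon$, and let $u_g$ minimize $\mathcal W_{\rm loc}(\cdot,g)$. The states $(1-t)u+tu_g$ have excess at most $(1-t)\epsilon$ and converge strongly to $u$ as $t\to0^+$. Thus $V^\kappa(\epsilon-)=V^\kappa(\epsilon)$.

**Convergence of pairs.** If $V^\kappa(\epsilon-)=V^\kappa(\epsilon)$, equality holds throughout (4.3), so $(u,g)$ solves Problem 4.1. Then (4.2) forces $\int\Lambda|g_j|^{p'}\to\int\Lambda|g|^{p'}$. Uniform convexity of $L^{p'}(\Lambda\,dx)$ gives strong convergence of the controls. ∎

### 4.2. Failure of localization when $sp<n$

We now show that the condition $sp\ge n$ in Theorem 4.2(b) cannot be weakened, for any $n\ge2$, any $p$, and either limit.

**Theorem 4.3 (Sharpness).** *Let $sp<n$, $W=|A|^p$ and $0\in Z_{\rm ad}$. There is a periodic density $F(z,A)$ with the following properties.*

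1. *The functional $\int_\Omega F(u,\nabla u)$ is sequentially weakly lower semi-continuous on $X_{\rm loc}$.*
2. *For every $\epsilon\ge0$, the local problem has the unique solution $(0,0)$, and $V_{\rm loc}(\epsilon)=0$.*
3. *There is $\kappa>0$ such that $V_j(\epsilon)\to-\kappa\epsilon$ for every $\epsilon\ge0$.*

*Proof.* We first construct a $p$-homogeneous quasiconvex function that takes a negative value. Let $K$ be a constant in Korn's inequality $\|\nabla\varphi\|_p^p\le K\|\operatorname{sym}\nabla\varphi\|_p^p$ on $W_0^{1,p}((0,1)^n)$. Set

$$f_0(A)=2K|\operatorname{sym}A|^p-|A|^p,\qquad f(A)=\inf_{\varphi\in W_0^{1,\infty}((0,1)^n)}\int_{(0,1)^n}f_0(A+\nabla\varphi).$$

Young's inequality gives $f_0(A+A')\ge f_0(A')-|A'|^p-C|A|^p$. Together with Korn's inequality, this yields $-C|A|^p\le f\le f_0$.

By Dacorogna's formula [8], $f$ is the decreasing limit of the quasiconvex envelopes of $\max\{f_0,-k\}$, so it is quasiconvex. It is $p$-homogeneous, and $f(A_0)<0$ for every nonzero skew-symmetric $A_0$.

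Let $\Phi(z)=(\sin z_1,\dots,\sin z_n)$, and define

$$H(z,A)=f(\nabla\Phi(z)A),\qquad F(z,A)=|z|^p+H(z,A).$$

Then $F$ is a periodic density with $F^\infty=H$. For $u\in X_{\rm loc}$, the chain rule gives

$$\int_\Omega H(u,\nabla u)=\int_\Omega f(\nabla(\Phi\circ u))\ge0.\tag{4.4}$$

Since $(0,0)$ has zero excess, this proves (2). The map $u\mapsto\Phi\circ u$ preserves weak convergence in $W^{1,p}_0$, so Proposition 3.2(c) applied to $f$ proves (1).

Choose a test function $\varphi$ equal to $A_0x$ on the unit ball. Let $\zeta=0$ on that ball and $\zeta=(\pi/2,\dots,\pi/2)$ elsewhere. Then $\nabla\Phi(\zeta)$ is the identity on the ball and zero outside it, so

$$\int_{\mathbb R^n}H(\zeta,\nabla\varphi)=f(A_0)|B(0,1)|<0.\tag{4.5}$$

Thus $\kappa=\kappa(F,W)>0$. By (4.4) we have $V^\kappa(\epsilon)=-\kappa\epsilon$, and Theorem 4.2(c) proves (3) for $\epsilon>0$.

For $\epsilon=0$, the pair $(0,0)$ gives $V_j(0)\le0$. Conversely, let $(u_j,g_j)$ have zero excess, and pass to a subsequence with limit $(u,g)$ as before. Then $\mathcal E_{\rm loc}(u,g)=0$ and

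$$\|D_ju_j\|_p^p=m_j(g_j)+\langle g_j,u_j\rangle\to m_{\rm loc}(g)+\langle g,u\rangle=\|\nabla u\|_p^p.$$

Hence $D_ju_j\to\nabla u$ strongly, and $\liminf\mathcal F_j(u_j,g_j)\ge\mathcal F_{\rm loc}(u,g)\ge0$. ∎

In the plane, everything can be computed.

**Example 4.4 (A linear-quadratic local problem).** Let $n=p=2$, so that $sp<n$ in both limits. Take $\Lambda=1$, let $Z_{\rm ad}$ be the closed unit ball of $L^2$, and set

$$W=\tfrac12|A|^2,\qquad F=|z-u_{\rm des}(x)|^2+\cos(z_1)\det A.$$

Since $\cos(u_1)\det\nabla u=\det\nabla(\sin u_1,u_2)$ integrates to zero,

$$\mathcal F_{\rm loc}(u,g)=\|u-u_{\rm des}\|_2^2+\|g\|_2^2.$$

We claim that $\kappa(F,W)=1$. The inequality $|\det A|\le\frac12|A|^2$ gives the upper bound. For the lower bound, let $P\in\mathcal G$ be the gradient of the map equal to $x$ on the unit disk and to $x/|x|^2$ outside. Take $\zeta_1=\pi$ on the disk and $\zeta_1=0$ outside. Then $\cos(\zeta_1)\det P=-\frac12|P|^2$ a.e.

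*Loss of existence.* Let $u_{\rm des}=0$, and fix $j$ with $\Omega_{-\delta_j}\neq\emptyset$. As $m_j(g)\le0$, admissible pairs satisfy $\frac12\|D_ju\|_2^2\le\epsilon+\langle g,u\rangle$. Therefore

$$\mathcal F_j(u,g)\ge-\epsilon+\tfrac12\big(\|u\|_2^2+\|g\|_2^2\big).$$

Lemma 3.5, applied to multiples of $P$ with $g=0$, gives admissible pairs with costs arbitrarily close to $-\epsilon$. Thus

$$V_j(\epsilon)=-\epsilon,\qquad V_{\rm loc}(\epsilon)=0.$$

A nonlocal solution would have to be $(0,0)$, whose cost is zero. Hence none exists for $\epsilon>0$.

*Convergence to the wrong pair.* Let $u_{\rm des}=e$, where $e$ is a Dirichlet eigenfunction of $-\Delta$ on $\widetilde\Omega$ with eigenvalue $\mu$ and $\|e\|_2=1$. We have

$$\mathcal E_{\rm loc}(u,g)=\tfrac12\|\nabla(u-(-\Delta)^{-1}g)\|_2^2.$$

Removing nonzero components of $u$ and $g$ orthogonal to $e$ lowers the cost and does not raise the excess. We may therefore write $u=(b+d)e$ and $g=\mu be$. Then

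$$\mathcal E_{\rm loc}=\tfrac12\mu d^2,\qquad\mathcal F_{\rm loc}=(1-b-d)^2+\mu^2b^2.$$

The best $b$ is $(1-d)/(1+\mu^2)$, with cost $\mu^2(1-d)^2/(1+\mu^2)$. For $0\le d\le1$ the resulting control lies in $Z_{\rm ad}$. The unique solutions of the local problem and of Problem 4.1 with $\kappa=1$ are therefore given, respectively, by

$$d=\min\Big\{\sqrt{2\epsilon/\mu},\,1\Big\}\qquad\text{and}\qquad d=\min\Big\{\sqrt{2\epsilon/\mu},\,\frac{2\mu}{(1+\mu)^2}\Big\}.$$

By Theorem 4.2, almost optimal nonlocal pairs converge to the local solution with tolerance $\min\{\epsilon,\epsilon_*\}$, where

$$\epsilon_*=\frac{2\mu^3}{(1+\mu)^4}.$$

For $\epsilon>\epsilon_*$, both the limiting state and the limiting control differ from the local solution with tolerance $\epsilon$.

The states in Lemma 3.5 have large amplitude. For a vanishing horizon in the plane, failure requires neither large amplitudes nor periodicity.

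**Proposition 4.5.** *Consider (H) with $n=p=2$, $W=\frac12|A|^2$ and $0\in Z_{\rm ad}$. Let $F=b(z)\det A$, where $b\in C^1(\mathbb R^2)$ is bounded and nonconstant. Then $\limsup_jV_j(\epsilon)<0=V_{\rm loc}(\epsilon)$ for every $\epsilon>0$.*

*Proof.* If $\partial_1\beta=b$, then $b(u)\det\nabla u=\det\nabla(\beta(u),u_2)$. This integrates to zero for test functions, and by density on $X_{\rm loc}$. Hence $V_{\rm loc}=0$.

Choose $z_0$ with $\nabla b(z_0)\ne0$, and write $D=Q*\nabla$. We claim that some test function $\psi$ satisfies

$$J(\psi):=\int_{\mathbb R^2}(\nabla b(z_0)\cdot\psi)\det D\psi<0.$$

Otherwise $J$ vanishes identically, since it is odd. After a rotation of the target, this means

$$\int\psi_1\,D\psi_1\wedge\nabla(Q*\psi_2)=0\qquad\text{for all }\psi_1,\psi_2.$$

Integration by parts gives $Q*(\nabla\psi_1\wedge D\psi_1)=0$. As $\widehat Q>0$, we get $\nabla\psi_1\wedge D\psi_1=0$. By polarization,

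$$\nabla\alpha\wedge D\gamma+\nabla\gamma\wedge D\alpha=0$$

for all scalar test functions $\alpha,\gamma$. Take a nonzero $\gamma\ge0$ supported in $\{x_1>0\}\cap\{w=1\}$. Then $\nabla\gamma(0)=0$ and $D\gamma(0)\ne0$. Since $\nabla\alpha(0)$ is arbitrary, we have a contradiction.

Points in the plane have zero $W^{1,2}$-capacity. Hence there is $u\in C_c^\infty(\Omega)$ that equals $z_0$ near some $x_0\in\Omega$ and satisfies $\frac12\|\nabla u\|_2^2<\epsilon$. Put

$$u_j=u+t\,\psi\big((\cdot-x_0)/\delta_j\big).$$

For large $j$, the second term and its nonlocal gradient are supported where $u=z_0$ and $D_ju=0$. Using $m_j(0)=0$ and $\int\det D\psi=0$, we obtain

$$\mathcal E_j(u_j,0)\to\tfrac12\|\nabla u\|_2^2+\tfrac12t^2\|D\psi\|_2^2,$$

$$\mathcal F_j(u_j,0)\to t^2\int b(z_0+t\psi)\det D\psi=t^3J(\psi)+o(t^3).$$

For small $t>0$, the first limit is less than $\epsilon$ and the second is negative. ∎

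### 4.3. The worst quasi-minimizer

For the worst-case value, concentrations matter even when the cost is coercive. Moreover, localization can now fail at $sp=n$.

**Theorem 4.6 (Worst-case threshold).** *Let Assumptions 2.1 and 2.5 hold.*

1. *Suppose $sp>n$, and let $W,F$ be regular and continuous on $\overline\Omega\times\mathbb R^n\times\mathbb R^{n\times n}$. Then $U_j(\epsilon)\to U_{\rm loc}(\epsilon)$ at every continuity point $\epsilon>0$ of the nondecreasing function $U_{\rm loc}$.*
2. *Suppose $sp\le n$, $W=|A|^p$ and $0\in Z_{\rm ad}$. There is a continuous regular density $F(z,A)$, convex in $A$ and with $|A|^p\le F\le C|A|^p$, such that $\liminf_jU_j(\epsilon)>U_{\rm loc}(\epsilon)$ for every $\epsilon>0$.*

*Proof.* In both parts, choose $g_j$ attaining the infimum in $U_j(\epsilon)$ up to $1/j$. When estimating $\liminf_jU_j(\epsilon)$, we pass to a subsequence that realizes this lower limit and along which $g_j\rightharpoonup\bar g$.

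**Part 1, lower bound.** If $u\in C_c^\infty(\widetilde\Omega)$ and $\mathcal E_{\rm loc}(u,\bar g)<\epsilon$, then $(u,g_j)$ is admissible for large $j$. Hence $\liminf U_j(\epsilon)\ge\mathcal F_{\rm loc}(u,\bar g)$. By density, $\liminf U_j(\epsilon)\ge U_{\rm loc}(\epsilon')$ for every $\epsilon'\in(0,\epsilon)$.

**Part 1, upper bound.** Fix $g\in Z_{\rm ad}$, and choose $u_j$ attaining the inner supremum for $g$ up to $1/j$. Pass to a subsequence realizing the upper limit of these suprema, and apply Lemma 2.3. The sequences $u_j$ and $v_j$ then converge uniformly to the same function.

Let $G\in\{W,F\}$ and $M,\eta>0$. If $|z|,|z'|\le M$ and $|x-x'|+|z-z'|$ is small enough, then

$$|G(x,z,A)-G(x',z',A)|\le\eta(1+|A|^p)\qquad\text{for all }A.\tag{4.6}$$

This follows from regularity for large $|A|$, and from continuity for bounded $|A|$.

In (H), put $\tilde u_j=v_j\in X_{\rm loc}$. By (4.6),

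$$|\mathcal W_{\rm loc}(\tilde u_j,g)-\mathcal W_j(u_j,g)|+|\mathcal F_{\rm loc}(\tilde u_j,g)-\mathcal F_j(u_j,g)|\tag{4.7}$$

tends to zero.

In (S) we must also correct the boundary values. Take a smooth vector field, compactly supported in $\Omega$, that is outward transversal to $\partial\widetilde\Omega$. Its flow gives, for each $\theta>0$, a diffeomorphism $\Theta$ of $\Omega$ such that $\|\Theta-\mathrm{id}\|_{C^1}\le\theta$ and $\Theta(\widetilde\Omega)$ contains the closure of $\widetilde\Omega$. Choose $\chi\in C_c^\infty(\Theta(\widetilde\Omega))$ equal to $1$ near this closure.

At distance at least $r$ from $\widetilde\Omega$,

$$|\nabla v_j|=|D_ju_j|\le c_{n,s_j}r^{-n-s_j}\|u_j\|_1\to0.$$

Also $v_j\to0$ uniformly outside $\widetilde\Omega$. Thus $(1-\chi)v_j\to0$ in $W^{1,p}$ and uniformly. Put $\tilde u_j=(\chi v_j)\circ\Theta\in X_{\rm loc}$. A change of variables, (2.5), (4.6) and the equicontinuity of $(v_j)$ show that the upper limit of (4.7) tends to zero with $\theta$.

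In either case, fix $\epsilon'>\epsilon$. Lemma 3.3 gives $\mathcal E_{\rm loc}(\tilde u_j,g)\le\epsilon'$ for large $j$ (and small $\theta$). Hence

$$\limsup_jU_j(\epsilon)\le\sup\{\mathcal F_{\rm loc}(u,g):\mathcal E_{\rm loc}(u,g)\le\epsilon'\}.$$

Taking the infimum over $g$ and letting $\epsilon'\to\epsilon$ completes Part 1.

**Part 2.** We will construct $F=F^\infty$ and a constant $\beta$ with two properties:

- $U_{\rm loc}(\epsilon)<\beta\epsilon$ for every $\epsilon>0$.
- For every $t>0$ and $x_0\in\widetilde\Omega$, there is a bubble sequence at $x_0$ with $\int|D_j\phi_j|^p\to t$ and $\int F(\phi_j,D_j\phi_j)\to\beta t$.

These suffice. Indeed, given $t<\epsilon$, choose $u\in C_c^\infty(\widetilde\Omega)$ with $\mathcal E_{\rm loc}(u,\bar g)<\epsilon-t$, and put the bubble outside its support. By Lemmas 3.3 and 3.4, the pairs $(u+\phi_j,g_j)$ are eventually admissible. Since $F\ge0$, their costs have lower limit at least $\beta t$. Thus $\liminf U_j(\epsilon)\ge\beta\epsilon$.

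*Case $sp<n$.* Let $H,\zeta,\varphi$ be as in (4.4) and (4.5). Choose $\widetilde H$ periodic in $z$, $p$-homogeneous in $A$ and smooth for $A\ne0$, with $H\le\widetilde H\le H+\eta|A|^p$. For small $\eta$ we still have $\int\widetilde H(\zeta,\nabla\varphi)<0$.

The Hessian of $|A|^p$ is at least $p\min\{1,p-1\}|A|^{p-2}$, whereas $|\nabla_A^2\widetilde H|\le C|A|^{p-2}$. For large $L$, the function

$$F=L|A|^p-\widetilde H$$

is therefore convex in $A$ and at least $|A|^p$. The control $g=0$ and (4.4) give $U_{\rm loc}(\epsilon)\le L\epsilon$. Applying (3.3) to multiples of $\nabla\varphi$ gives the required bubbles, with

$$\beta=L-\|\nabla\varphi\|_p^{-p}\int\widetilde H(\zeta,\nabla\varphi)>L.$$

*Case $sp=n$.* We are in (H), and $p>n$. Take

$$F=\Big(2-\frac1{1+|z|^2}\Big)|A|^p,\qquad\beta=2.$$

By Morrey's inequality, the local admissible states for $g=0$ are uniformly bounded. Hence $U_{\rm loc}(\epsilon)<2\epsilon$.

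The space $H^{n/p,p}$ does not embed in $L^\infty$, and multiplication by a cutoff is bounded on it. We can therefore choose $\gamma_j\in C_c^\infty(B(x_0,1/j))$ with

$$|\gamma_j(x_0)|>j,\qquad\|\gamma_j\|_p+\|D_j\gamma_j\|_p<1/j.$$

Fix a test function $\psi$ with $\|D^s_\infty\psi\|_p^p=t$, and put $\psi_{j,r}=a_j^{-1}\psi((\cdot-x_0)/r)$. These functions are uniformly bounded. By (2.2) and $sp=n$, the mass of $|D_j\psi_{j,r}|^p$ tends to $t$ and concentrates at $x_0$ as $r\to0$.

Choose $r_j$ so small that $\psi_{j,r_j}$ is supported in $B(x_0,1/j)$, this mass is within $1/j$ of $t$, and at most $1/j$ of it lies outside $\{|\gamma_j|>j\}$. Then $\phi_j=\gamma_j+\psi_{j,r_j}$ is a bubble sequence, and $|\phi_j|\ge j-C$ on that set. Hence $\int|D_j\phi_j|^p\to t$ and $\int F(\phi_j,D_j\phi_j)\to2t$. ∎

## 5. Concluding remarks

A positive tolerance admits concentrating states, which a gradient-dependent cost can detect. For the classes in Theorems 4.2(b) and 4.6(1), localization for all data holds in exactly the following ranges.

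| | $s\to1^-$ | $\delta\to0^+$ |
|---|---|---|
| Best quasi-minimizer | $p>n$ | $sp\ge n$ |
| Worst quasi-minimizer | $p>n$ | $sp>n$ |

The pointwise coercivity of $W$ cannot be replaced by coercivity of the local integral either. In the plane, $W=\frac12|A|^2+2\cos(z_1)\det A$ gives the Dirichlet energy on $X_{\rm loc}$. By Lemma 3.5, applied to large multiples of the field in Example 4.4, its nonlocal energy is unbounded below on every nontrivial $X_j$.

For $sp<n$ and $q=p$, we have identified the limit only for periodic densities. Proposition 4.5 shows that localization also fails for other leading parts, and identifying the limit in that generality remains open.
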